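# Explaining Weighted $k$-Nearest Neighbors: A Trichotomy for the Euclidean Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Barceló, Kozachinskiy, Romero, Subercaseaux and Verschae showed that, for Euclidean $k$-Nearest Neighbor classifiers with fixed $k$, counterfactual explanations can be found and sufficient reasons checked in polynomial time. Their classifiers give all neighbors the same vote, whereas in practice votes are often weighted by a decreasing function of the distance. We determine how far their result extends. For counterfactual explanations and every odd $k\ge5$, continuous weight functions fall into three classes.

- Weights too flat ever to overturn a majority remain tractable.
- Gaussian weights make the problem NP-hard, but admit a fully polynomial approximation scheme with respect to the margin of the vote.
- All other weights make the problem NP-hard even with a constant margin and any constant slack in the distance.

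For weights that are log-convex in the squared distance, the trichotomy holds from $k=3$ on and also covers sufficient reasons. For inverse-distance weights we find the exact margin at which checking sufficient reasons becomes tractable, namely $1-2/k$.

## 1 Introduction

**Weighted Nearest Neighbor classification.** A $k$-Nearest Neighbor ($k$-NN) classifier labels a point by a vote among the $k$ closest training points. At least since Dudani [7], it has been common to give closer points more influence. The inverse-distance weight $1/d$ is one of the two built-in options of scikit-learn [13]. The Gaussian, or softmax, weight $e^{-\gamma d^2}$ is used in nearest neighbor language models [8].

**Formal explainability.** A *sufficient reason* for a classification is a set of features whose values force it. A *counterfactual explanation* is a nearby input with a different label. Barceló et al. [4] mapped the complexity of both notions for unweighted $k$-NN. Among the settings they consider, only the Euclidean distance gives positive results for every fixed $k$. There, each set of $k$ neighbors corresponds to a polyhedron on which the label is constant, so convex programming applies.

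**Why should weights matter?** Weights do not change these polyhedra, but the label can now vary inside each of them.

**Example 1.** Take $k=3$ and inverse-distance weights. In $\mathbb R^m\times\mathbb R$, place a negative point at $(0,1)$ and positive points at $(0,3)$ and $(0,-3)$. The vote at $(z,0)$ is
$$\frac{2}{\sqrt{9+\|z\|^2}}-\frac1{\sqrt{1+\|z\|^2}},$$
which is nonnegative exactly when $\|z\|^2\ge5/3$. Looking for a positive point in a polyhedron within this hyperplane therefore amounts to *maximizing* a norm. ∎

In the example, the outcome changes when the same amount is added to all squared distances. This cannot happen with Gaussian weights, and we show that they are essentially alone in this respect.

**Context.** The closest work is [4], whose hardness results for counterfactuals and for checking sufficient reasons need either a non-Euclidean distance or unbounded $k$. Wang et al. [17] had used quadratic programming to compute adversarial examples for nearest neighbors. Voráček and Hein [16] classified that problem for nearest prototype classifiers under $\ell_1$, $\ell_2$ and $\ell_\infty$. More recently, Artelt, Olsen and Tierney [2] proved inapproximability of counterfactuals for $k$-NN models with discrete inputs, and their survey lists the Euclidean case as polynomial. We know of no earlier hardness result for these two problems over Euclidean space with fixed $k$.

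We draw on three classical ideas:

- the inapproximability of norm maximization, due to Brieden [6] following Bellare and Rogaway [5];
- the hardness of quadratic programming with one negative eigenvalue, due to Pardalos and Vavasis [12], in the form given by Matsui [10];
- the characterization of exponentials by translation invariance, as in Nagumo's work on means [11].

**Our contributions.** Throughout, the distance is Euclidean and $k\ge 3$ is a fixed odd integer.

- We prove the trichotomy described in the abstract (Theorem 1). For $k\ge5$ it shows that the counterfactual algorithm of [4] cannot be extended to any efficiently computable weight function that ever changes a classification, unless P = NP.
- Among the weight functions that do change a classification, the Gaussians are the only ones for which the problem becomes tractable for every fixed positive margin.
- For inverse-distance weights, already with $k=3$, the distance to the closest counterfactual is NP-hard to approximate within any constant. Checking sufficient reasons is hard for all margins below $1-2/k$ and polynomial from $1-2/k$ on (Theorem 2).

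**Organization of the paper.** Sections 2 and 3 give the definitions, the problems and the main theorem. Section 4 treats weights that are neither flat nor Gaussian, Section 5 Gaussian weights, and Section 6 inverse-distance weights. Section 7 contains final remarks.

## 2 Definitions

**Weight functions.** A *weight function* is a continuous function $w:(0,\infty)\to(0,\infty)$ that is constant or strictly decreasing. We write $w(0)\in(0,\infty]$ and $w(\infty)$ for its limits, and put $\varphi(t)=w(\sqrt t)$. We call $w$

- *$k$-flat* if $w(0)\le\frac{k+1}{k-1}\,w(\infty)$;
- *Gaussian* if $w(d)=Ce^{-\gamma d^2}$ for some $C,\gamma>0$;
- *log-convex* if $\ln\varphi$ is convex.

The log-convex weights include $d^{-\alpha}$, $1/(d+c)$, $1/(1+d^2)$, $e^{-\gamma d}$ and all mixtures of Gaussians. By Schoenberg's theorem [15], they thus include every continuous radial kernel that is positive definite in all dimensions.

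**Weighted nearest neighbor classification.** A training set $S\subseteq\mathbb Q^n$ is the disjoint union of finite sets $S^+$ and $S^-$, with $|S|\ge k$. We write $\sigma(v)\in\{+1,-1\}$ for the label of $v\in S$.

Given $y\in\mathbb R^n$, sort $S$ by distance from $y$. Resolve ties in favor of positive points, and then by a fixed order. Let $T(y)$ be the set of the first $k$ points. For $T\subseteq S$, put
$$W_T(y)=\sum_{v\in T}\sigma(v)\,w(\|y-v\|).$$
The classifier is $f(y)=+1$ if $W_{T(y)}(y)\ge0$, and $f(y)=-1$ otherwise. The *margin* of $y$ is
$$\frac{|W_{T(y)}(y)|}{\sum_{v\in T(y)}w(\|y-v\|)}.$$
If $w(0)=\infty$ and $y\in S$, we instead set $f(y)=\sigma(y)$, with margin $1$. For constant $w$, this is the optimistic classifier of [4]. None of our hardness proofs depends on how ties are resolved.

Our reductions use a set $V$ of $k$ *voters*, together with negative points that we call *guards*. Guards can only lower the vote.

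**Proposition 1.** *Let $V\subseteq S$ have size $k$ and contain $S^+$. If all weights at $y$ are finite, then*
$$W_{T(y)}(y)\le W_V(y)-2\sum_{v\in S^+\setminus T(y)}w(\|y-v\|).$$

*Proof.* Match each $v\in V\setminus T(y)$ with a different $g\in T(y)\setminus V$. The point $g$ is negative and $\|y-g\|\le\|y-v\|$. So the term $\sigma(v)w(\|y-v\|)$ is replaced by one that is at most $-w(\|y-v\|)$. ∎

## 3 Problems

### 3.1 Decision problems

The input always includes $S^+$, $S^-$, a vector $x\in\mathbb Q^n$, and the label $f(x)$ to be explained. A *counterexample* is a point $y$ with $f(y)\ne f(x)$.

> **PROBLEM:** $k$-Counterfactual Explanation$(w)$
> **INPUT:** $S^+,S^-,x,f(x)$, and a rational $\ell>0$
> **OUTPUT:** Yes, if $B_\ell(x)=\{y:\|y-x\|\le\ell\}$ contains a counterexample

> **PROBLEM:** $k$-Check Sufficient Reason$(w)$
> **INPUT:** $S^+,S^-,x,f(x)$, and $X\subseteq\{1,\dots,n\}$
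> **OUTPUT:** Yes, if $U(X,x)=\{y: y_i=x_i\text{ for all }i\in X\}$ contains no counterexample

We refer to $B_\ell(x)$ or $U(X,x)$ as the *search region*.

### 3.2 Problems with a margin

One may be willing to overlook counterexamples that win the vote only narrowly. The *$\varepsilon$-margin version* of either problem asks to distinguish two cases:

- the search region contains a counterexample of margin at least $\varepsilon$;
- the search region contains no counterexample.

If this is NP-hard, then the exact problem is NP-hard (for counterfactuals) or coNP-hard (for sufficient reasons). In the first case, all our algorithms also return a counterexample.

**Theorem 1.** *Let $k\ge3$ be odd and let $w$ be a weight function. Suppose that $k\ge5$ or that $w$ is log-convex. Then the following hold for $k$-Counterfactual Explanation$(w)$.*

1. *If $w$ is $k$-flat, the problem is solvable in polynomial time.*
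2. *If $w$ is Gaussian, with $\gamma$ computable in polynomial time (for instance, rational), the problem is NP-hard. Its $\varepsilon$-margin version is solvable in time polynomial in the input size and $1/\varepsilon$.*
3. *If $w$ is neither $k$-flat nor Gaussian, the $\varepsilon$-margin version is NP-hard for some constant $\varepsilon>0$. Moreover, for every $K\ge1$ there is an $\varepsilon>0$ such that it is NP-hard to distinguish whether $B_\ell(x)$ contains a counterexample of margin at least $\varepsilon$ or $B_{K\ell}(x)$ contains no counterexample.*

*If $w$ is log-convex, the same statements hold for $k$-Check Sufficient Reason$(w)$, with coNP-hardness in (2) and without the sentence about $K$.*

Item (1) follows from [4]. If $w$ is $k$-flat and not constant, the majority has total weight greater than $\frac{k+1}2w(\infty)$, while the minority has weight at most $\frac{k-1}2w(0)$. So $f$ is the unweighted classifier, for which both problems are polynomial by [4, Proposition 3 and Theorem 2]. The next two sections prove items (3) and (2).

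## 4 Weights That Are Neither Flat nor Gaussian

We first show that every such weight admits a configuration like that of Example 1. We then use guards to confine the search to a given polytope. The reductions depend on $w$ only through finitely many rational constants, so $w$ need not be computable.

**Patterns.** A *pattern* is a list $(\sigma_1,t_1),\dots,(\sigma_k,t_k)$ of signs and positive numbers with the following shape. For some $r\ge2$ and some $t^*$, there are $r$ *outer* entries equal to $(+1,t^*)$, and the remaining *inner* entries have $t_i<t^*$. The pattern is *simple* if all inner signs are $-1$. Put
$$G(\tau)=\sum_i\sigma_i\varphi(t_i+\tau),\qquad \Gamma(\tau)=\frac{G(\tau)}{\sum_i\varphi(t_i+\tau)}.$$
The pattern *flips at* $\tau>0$ if $G(0)<0<G(\tau)$.

**Lemma 1.** *Let $w$ be neither $k$-flat nor Gaussian. If $k\ge5$, some pattern flips. If $w$ is log-convex, some simple pattern flips.*

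*Proof.* Since $w$ is not constant, $\varphi$ is strictly decreasing. Let $\theta=\frac{k+1}{k-1}$. Denote by $\Pi(t,u)$ the simple pattern with $\frac{k-1}2$ entries $(-1,t)$ and $\frac{k+1}2$ entries $(+1,t+u)$. For this pattern, $G(\tau)$ has the sign of $\theta-\varphi(t+\tau)/\varphi(t+u+\tau)$.

*Case 1: $w(\infty)>0$.* As $w$ is not $k$-flat, there are $t,u>0$ with $\varphi(t)/\varphi(t+u)>\theta$. The ratio tends to $1$ under large shifts, so $\Pi(t,u)$ flips.

*Case 2: $w(\infty)=0$ and $w$ is log-convex.* The function $\psi=\ln\varphi$ is convex and not affine. Its right derivative $\psi'$ is nondecreasing and right-continuous, and $\psi'(t)<\psi'(t+\tau)$ for some $t,\tau>0$. Choose $u$ with $\psi(t)-\psi(t+u)=\ln\theta$. On $[t,t+u]$ we have $\psi'(\cdot)\le\psi'(\cdot+\tau)$, with strict inequality near $t$. Integrating gives
$$\psi(t+\tau)-\psi(t+u+\tau)<\ln\theta.$$
After a slight increase of $u$, the pattern $\Pi(t,u)$ flips at $\tau$.

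*Case 3: $w(\infty)=0$ and $k\ge5$.* For $a,b,c>0$, let
$$E(\tau)=\varphi(a+\tau)-\varphi(b+\tau)-\varphi(c+\tau).$$
We claim that $E(0)E(\tau)<0$ for some $a,b,c,\tau>0$.

Suppose not. Then $E(0)=0$ implies $E(\tau)=0$, since otherwise a small change of $a$ would give $E(0)$ either sign while keeping the sign of $E(\tau)$. Now $\varphi$ is a homeomorphism from $(0,\infty)$ onto $(0,w(0))$. Hence the continuous function $h(u)=\varphi(\varphi^{-1}(u)+\tau)$ satisfies
$$h(u+u')=h(u)+h(u')\qquad\text{whenever }u,u'>0\text{ and }u+u'<w(0).$$
It follows that $h(qu)=qh(u)$ for rational $q\in(0,1]$, and by continuity $h$ is linear. Thus, for every $\tau$, the difference $\ln\varphi(t+\tau)-\ln\varphi(t)$ does not depend on $t$. So the continuous function $\ln\varphi$ preserves midpoints and is affine. Then $w$ is Gaussian, a contradiction.

Choose a sign $\sigma$ with $\sigma E(0)<0<\sigma E(\tau)$. Take the inner entries $(\sigma,a),(-\sigma,b),(-\sigma,c)$ and $k-3\ge2$ outer entries, with $t^*>\max\{a,b,c\}$ so large that $(k-3)\varphi(t^*)<|E(0)|$. This pattern flips at $\tau$. ∎

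Call a pattern *rational* if all $\sqrt{t_i}$ are rational and the inner $t_i$ are distinct. Flipping is an open condition, so any flipping pattern can be made rational by an arbitrarily small perturbation.

**Norm maximization.** We need a version of Brieden's theorem [6] in which the origin is an interior point. We include a proof for completeness.

**Lemma 2.** *Fix a rational $c\in(0,1)$. Given a polytope $P=\{z\in\mathbb R^m: a_j\cdot z\le1\text{ for }1\le j\le M\}$ with rational $a_j$, it is NP-hard to distinguish the following cases.*

- *Yes: some $z$ with $\|z\|=1$ satisfies $a_j\cdot z<1$ for all $j$.*
- *No: every $z\in P$ has $\|z\|\le c$.*

*Proof.* An instance of Label Cover is a bipartite graph $(I,J,\mathcal E)$ in which all vertices of $I$ have the same positive degree, with a map $\pi_e:A\to B$ for each edge. A labeling of $I$ by $A$ and of $J$ by $B$ satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. By the PCP and parallel repetition theorems [1, 14], for every $\eta>0$ it is NP-hard to distinguish whether all edges, or at most an $\eta$ fraction, can be satisfied. Take $\eta=(c/12)^2$.

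Let $Q$ be the polytope of nonnegative vectors $(\mu,\nu)$ with
$$\sum_a\mu_{u,a}\le1,\qquad\sum_b\nu_{v,b}\le1,\qquad\mu_{u,a}\le\nu_{v,\pi_e(a)}\quad(e=(u,v)\in\mathcal E,\ a\in A).$$
A labeling that satisfies all edges gives a point with $\|\mu\|^2=|I|$.

Conversely, take $(\mu,\nu)\in Q$. Give each $u$ a label maximizing $\mu_{u,a}$, and give each $v$ a random label that equals $b$ with probability at least $\nu_{v,b}$. An edge at $u$ is satisfied with probability at least $\max_a\mu_{u,a}\ge\sum_a\mu_{u,a}^2$. So in the No case $\|\mu\|^2\le\eta|I|$.

Multiply $\mu$ by a rational $\kappa$ with $2\le\kappa\sqrt{|I|}\le3$, and multiply $\nu$ by $c/(4|J|)$. The largest norm in the scaled polytope is at least $2$ in the Yes case and at most $c/2$ in the No case.

For small rational $\zeta>0$, the point with all $\mu_{u,a}=\zeta$ and all $\nu_{v,b}=2\zeta$ satisfies every inequality strictly, and has norm at most $c/2$ after scaling. Translate this point to the origin. The resulting polytope has the required form, and its largest norm is at least $3/2$ or at most $c$, respectively. In the Yes case, shrink a longest vector to norm $1$. ∎

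**The construction.** We write points of $\mathbb R^{m+1}$ as $y=(z,s)$ with $s\in\mathbb R$.

**Lemma 3.** *Fix a rational pattern that flips at $\ell^2$, where $\ell>0$ is rational. Fix also $0<\varepsilon<\Gamma(\ell^2)$ and $\omega>0$. For a suitable constant $c$, an instance of Lemma 2 can be turned in polynomial time into a training set in $\mathbb Q^{m+1}$, consisting of voters $V=\{v_1,\dots,v_k\}$ and negative guards, with the following properties.*

- *(a) $\sigma(v_i)=\sigma_i$ and $\big|\|v_i\|-\sqrt{t_i}\big|\le\omega$. Guards have norm greater than $\sqrt{t^*}$. No training point has last coordinate $0$.*
- *(b) $f(0)=-1$.*
- *(c) In the Yes case, some $y=(z,0)$ with $\|z\|=\ell$ has $f(y)=+1$ and margin at least $\varepsilon$.*
- *(d) In the No case, $f(y)=-1$ whenever $T(y)=V$.*
- *(e) In the No case, if the pattern is simple, then $f(z,0)=-1$ for all $z$.*

*Proof.* Choose $c$ so that $G<0$ on $[0,(3c\ell)^2]$. Scale $P$ by $\ell$, keeping the notation $a_j$, so that the two norms in Lemma 2 become $\ell$ and $c\ell$. Put $a_0=0$ and $\rho=\sqrt{t^*}$.

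Let $\lambda>0$ be a rational with $\lambda\le\rho^2/2$, with $\lambda\|a_j\|\le2\rho$ for all $j$, and with $t_i<\rho^2-\lambda$ for all inner $i$. We will also require $\lambda\le\lambda_0$ for a constant $\lambda_0$ chosen below. The training points are as follows.

- For each inner entry, a voter $(0,\sqrt{t_i})$ with label $\sigma_i$.
- For the outer entries, $r$ positive voters $(0,q)$. The numbers $q$ are distinct rationals with $\rho^2-\lambda<q^2\le\rho^2$, and both signs of $q$ occur.
- For each $j=0,\dots,M$, the guards $(\lambda a_j/2,\pm q)$, for $r$ distinct positive rationals $q$ with $\rho^2+\lambda\le\|\lambda a_j/2\|^2+q^2\le\rho^2+2\lambda$.

Suitable numbers $q$ are found by bisection in polynomial time. To compare distances from $y$, we use
$$D(v)=\|y-v\|^2-\|y\|^2-\rho^2=\|v\|^2-\rho^2-2\,y\cdot v.$$
If $s=0$, then inner voters have $D<-\lambda$, outer voters have $-\lambda<D\le0$, and guards of index $j$ have
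$$\lambda(1-a_j\cdot z)\le D\le\lambda(2-a_j\cdot z).\tag{1}$$

We next show that
$$T(y)=V\quad\Longrightarrow\quad z\in3P\ \text{ and }\ |s|\le3\lambda/\rho.\tag{2}$$
Some outer voter $(0,q)$ has $sq\le0$. Since $|q|\ge\rho/2$, it has $D\ge-\lambda+\rho|s|$. For each $j$, some guard of index $j$ has last coordinate $q'$ with $sq'\ge0$, and so has $D\le\lambda(2-a_j\cdot z)$. If $T(y)=V$, no guard is closer than a voter. Hence $\rho|s|+\lambda\,a_j\cdot z\le3\lambda$ for all $j$, including $j=0$. This proves (2).

If $|s|\le3\lambda/\rho$, then $\|y-v_i\|^2$ differs from $t_i+\|z\|^2$ by at most $s^2+2\rho|s|+\lambda\le12\lambda$. By uniform continuity, there is a constant $\lambda_0<\min_i t_i/12$, independent of $P$, such that $\lambda\le\lambda_0$ ensures (a) and the following two statements:
$$W_V(y)<0\qquad\text{if }\|z\|\le3c\ell\text{ and }|s|\le3\lambda/\rho,\tag{3}$$
$$W_V(y)>\varepsilon\sum_{v\in V}w(\|y-v\|)\qquad\text{if }\|z\|=\ell\text{ and }s=0.\tag{4}$$

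By (1), we have $T(z,0)=V$ whenever $a_j\cdot z<1$ for all $j$. So (b) follows from (3), and (c) from (4). Item (d) follows from (2) and (3).

For (e), if $z\in3P$, apply (3) and Proposition 1. Otherwise $a_j\cdot z>3$ for some $j$, and by (1) the guards of index $j$ have $D<-\lambda$. Together with the inner voters, they give at least $k$ negative points that are closer than every positive point. ∎

**Abductive explanations.** For simple patterns, Lemma 3 is already the desired reduction.

**Proposition 2.** *If a simple pattern flips at $\tau$ and $0<\varepsilon<\Gamma(\tau)$, then the $\varepsilon$-margin version of $k$-Check Sufficient Reason$(w)$ is NP-hard, even with $|X|=1$.*

*Proof.* Perturb the pattern and $\tau$ so that the pattern and $\ell=\sqrt\tau$ are rational, keeping $G(0)<0$ and $\varepsilon<\Gamma(\tau)$. Take $x=0$ and $X=\{m+1\}$, and apply items (b), (c) and (e) of Lemma 3. ∎

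**Counterfactual explanations.** A counterfactual may leave the hyperplane $s=0$. We therefore work in a ball so small that the loss of one outer voter cannot be made up.

**Proposition 3.** *Suppose that some pattern flips. For every $K\ge1$ there is an $\varepsilon>0$ such that it is NP-hard to distinguish whether $B_\ell(x)$ contains a counterexample of margin at least $\varepsilon$ or $B_{K\ell}(x)$ contains no counterexample.*

*Proof.* Let the pattern flip at $\tau$, and add to every $t_i$ the last zero of $G$ in $[0,\tau]$. The new pattern has $G(0)=0$, and $G$ is positive at all small positive arguments. For this pattern, write $\rho_i=\sqrt{t_i}$ and $\rho^*=\sqrt{t^*}$. Choose $R>0$ so small that:

- (i) $2R<\rho_i$ for all $i$, and $\rho_i+2R<\rho^*-2R$ for all inner $i$;
- (ii) $\sum_i\sigma_iw(d_i)<2w(\rho^*+2R)$ whenever $|d_i-\rho_i|\le2R$ for all $i$.

Condition (ii) can be met because, as $R\to0$, the left side tends to $G(0)=0$ and the right side to $2w(\rho^*)>0$.

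Pick a positive rational $\ell\le R/K$ with $G(\ell^2)>0$. Since $G(0)=0$, some inner entry is negative. Decreasing its $t_i$ slightly makes the pattern flip at $\ell^2$. Perturb it further to make it rational, moving each $\sqrt{t_i}$ by at most $R/2$ in total. Apply Lemma 3 with $\omega=R/2$ and any admissible $\varepsilon$, and take $x=0$. The Yes case follows from (b) and (c).

In the No case, let $\|y\|\le K\ell\le R$. If $T(y)=V$, then $f(y)=-1$ by (d). So suppose $T(y)\ne V$. By (a), each $\|y-v_i\|$ is within $2R$ of $\rho_i$. By (a) and (i), $y$ is not a training point, and inner voters are closer to $y$ than outer voters. Hence some outer voter is missing from $T(y)$. Proposition 1 and (ii) give
$$W_{T(y)}(y)\le W_V(y)-2w(\rho^*+2R)<0.\qquad∎$$

Lemma 1 and Propositions 2 and 3 prove item (3) of Theorem 1 for both problems.

## 5 Gaussian Weights

In this section $w(d)=e^{-\gamma d^2}$, since the factor $C$ is irrelevant, and $\gamma$ is computable in polynomial time.

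**An approximation scheme.** We use a small extension of the argument in [4, Theorem 2].

**Lemma 4.** *Consider a rational system of linear equations, strict and non-strict linear inequalities, and constraints $\|y\|^2\le A_j(y)$ with $A_j$ affine. In polynomial time one can find a rational solution or determine that there is no real solution.*

*Proof.* Let $Q$ be the set defined by the linear constraints. Linear programming, with a common slack variable for the strict inequalities, finds $q\in Q$ or shows that $Q$ is empty. This settles the case without quadratic constraints.

Otherwise, $\Phi(y)=\|y\|^2-\min_jA_j(y)$ is strictly convex and coercive. It has a unique minimizer $y^*$ on the closure of $Q$, which is obtained by relaxing the strict inequalities. We find $y^*$ by minimizing $\|y\|^2-u$ over this closure, subject to $u\le A_j(y)$ for all $j$. This is a convex quadratic program, so it can be solved exactly in polynomial time [9].

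If $\Phi(y^*)>0$, there is no solution. If $\Phi(y^*)=0$, the only candidate is $y^*$. If $\Phi(y^*)<0$, then by convexity $(1-\theta)y^*+\theta q$ is a solution for $\theta=|\Phi(y^*)|/(|\Phi(y^*)|+|\Phi(q)|)$. ∎

Membership in either search region has this form, and so does the condition $T(y)=T$.

**Proposition 4.** *For Gaussian weights, the $\varepsilon$-margin versions of both problems are solvable in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Enumerate a set $T$ of $k$ training points and a point $v\in T$, intended to be a closest one. For $u\in T$, the function $\Delta_u(y)=\|y-u\|^2-\|y-v\|^2$ is affine. The weight of $u$ divided by that of $v$ is $e^{-\gamma\Delta_u(y)}$.

Split $[0,\infty)$ into $O(\varepsilon^{-2})$ intervals with rational endpoints, the last one unbounded, such that $e^{-\gamma\Delta}$ varies by at most $\varepsilon/(4k)$ on each. Enumerate an interval for each $u\in T$. By Lemma 4, look for a point $y'$ in the search region with $T(y')=T$ and with every $\Delta_u(y')$ in its interval. If one is found, estimate
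$$E(y')=-f(x)\sum_{u\in T}\sigma(u)e^{-\gamma\Delta_u(y')}$$
to within $\varepsilon/4$, and return $y'$ if the estimate is at least $\varepsilon/2$.

A returned point has $E(y')>0$, so it is a counterexample. Conversely, let $y$ be a counterexample of margin at least $\varepsilon$ in the search region, and consider the choices that match $y$. Then $E(y)\ge\varepsilon$, because the relative weights sum to at least $1$. The point found for these choices has $E(y')\ge3\varepsilon/4$ and passes the test. There are $(|S|/\varepsilon)^{O(k)}$ choices in total. ∎

**Exact explanations.** The dependence on $1/\varepsilon$ cannot be removed.

**Proposition 5.** *For Gaussian weights and every odd $k\ge3$, $k$-Counterfactual Explanation$(w)$ is NP-hard and $k$-Check Sufficient Reason$(w)$ is coNP-hard. The distance to the closest counterexample is NP-hard to approximate within a factor $2^n$.*

The idea is that two votes $e^{u}$ and $e^{-u}$ add up to about $2+u^2$. The classifier can thus compare the square of one linear form with another linear form. The following simplified version of Matsui's construction [10] shows that this comparison is hard.

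Take a 3-CNF formula on $m$ variables that is not satisfied by the all-false assignment. Let $z$ have coordinates $b_i$ for $1\le i\le m$ and $p_{ij}$ for $1\le i<j\le m$. Consider the inequalities
$$0\le b_i\le1,\qquad0\le p_{ij}\le1,\qquad p_{ij}\ge b_i+b_j-1.$$
For each clause, add the inequality that the values $b_i$ or $1-b_i$ of its literals sum to at least $1$. Write all these, without rescaling, as $A_h(z)\le0$. Call $z$ *$\zeta$-feasible* if $A_h(z)\le\zeta$ for all $h$. Put $\beta_i=4^{-i}$, $\delta=16^{-m-2}$, and
$$F(z)=\sum_i\beta_ib_i,\qquad H(z)=\sum_i\beta_i^2b_i+2\sum_{i<j}\beta_i\beta_jp_{ij}.$$
The origin is not $\delta$-feasible. Every $\delta$-feasible $z$ has $|F(z)|,|H(z)|\le1$.

**Lemma 5.** *If the formula is satisfiable, some $0$-feasible $z$ has $H(z)=F(z)^2$. Otherwise, every $\delta$-feasible $z$ has $H(z)\ge F(z)^2+2\delta$.*

*Proof.* For the first claim, take a satisfying assignment $b$ and $p_{ij}=b_ib_j$.

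For the second, define $z'$ by clipping each $b_i$ to $b_i'\in[0,1]$ and setting $p'_{ij}=\max\{0,b'_i+b'_j-1\}$. Then $|b_i-b_i'|\le\delta$ and $p_{ij}\ge p'_{ij}-3\delta$. As $\sum_i\beta_i\le1/3$, we get
$$H(z)-F(z)^2\ge H(z')-F(z')^2-\delta.$$
Moreover,
$$b'_ib'_j-p'_{ij}=\min\{b'_ib'_j,\ (1-b'_i)(1-b'_j)\}\le b'_i(1-b'_i).$$
Using $\sum_{j>i}\beta_j\le\beta_i/3$, we obtain
$$H(z')-F(z')^2=\sum_i\beta_i^2b'_i(1-b'_i)-2\sum_{i<j}\beta_i\beta_j(b'_ib'_j-p'_{ij})\ge\frac13\sum_i\beta_i^2b'_i(1-b'_i).$$
At $b'$, the literals of each clause sum to at least $1-4\delta\ge3/4$, so one of them is at least $1/4$. Some $b_i'$ must then lie in $[1/4,3/4]$, since otherwise rounding would satisfy the formula. Hence the last expression is at least $\frac13\cdot16^{-m}\cdot\frac3{16}=16\delta$. ∎

*Proof of Proposition 5.* We first assign an affine *score* $L_v(z)$ to each training point.

- One negative voter has score $\ln(k-1)+\delta^2(H(z)-\delta)/2$.
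- There are $k-1$ positive voters, half with score $\delta F(z)$ and half with score $-\delta F(z)$.
- For each $h$ and each sign, $k$ negative guards have score $\pm\delta F(z)-1+2A_h(z)/\delta$.

We realize the scores with one extra coordinate, as in the usual lifting of power diagrams [3]. Let $n$ be the dimension of $y=(z,s)$. Put $x=0$, $X=\{n\}$, $\ell=n$, $\Lambda=2^n\ell$ and $\xi=\delta^3/20$. Choose a rational $\gamma'>0$ with $|\gamma/\gamma'-1|\le\xi/k$.

Write $L_v(z)=e_v+2\gamma'\,c_v\cdot z$, where $c_v$ is a rational vector. Choose integers
$$B\ge\max_v\big((|e_v|+1)/\gamma'+\|c_v\|^2\big),\qquad M>\max\{B,\ 4\gamma'\Lambda B/\xi\}.$$
Place $v$ at $(c_v,q_v)$, where the $q_v$ are distinct positive rationals with
$$\big|\gamma'(M^2-q_v^2-\|c_v\|^2)-e_v\big|\le\xi/2.$$
All this takes polynomial time. We have $|q_v^2-M^2|\le B$, and hence $|q_v-M|\le B/M$. Expanding the square gives
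$$-\gamma'\|y-v\|^2=-\gamma'(\|y\|^2+M^2-2sM)+2\gamma'c_v\cdot z+\gamma'(M^2-q_v^2-\|c_v\|^2)+2\gamma's(q_v-M).$$

From now on, assume $|s|\le\Lambda$. Up to a term independent of $v$, the right side is within $\xi$ of $L_v(z)$. In particular, a training point is closer to $y$ than another whenever its score is higher by more than $2\xi$.

Suppose $z$ is not $\delta$-feasible. Then $k$ guards have score above $\delta|F(z)|+1$. So $T(y)$ contains no positive point, and $f(y)=-1$. In particular, $f(x)=-1$.

Suppose $z$ is $\delta$-feasible. Each voter has $|L_v(z)|+\xi\le k$, so up to a common term the logarithm of its weight is within $2\xi$ of $L_v(z)$. Consider the logarithm of the ratio between the positive and the negative weight among the voters. It is within $4\xi=\delta^3/5$ of
$$\ln\cosh(\delta F(z))-\delta^2(H(z)-\delta)/2.\tag{5}$$
Recall that $u^2/2-u^4/12\le\ln\cosh u\le u^2/2$ for all real $u$.

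If the formula is unsatisfiable, Lemma 5 shows that (5) is at most $-\delta^3/2$. Thus $W_V(y)<0$, and $f(y)=-1$ by Proposition 1. So there is no counterexample with $|s|\le\Lambda$, and hence none in $U(X,x)$ or in $B_{2^n\ell}(x)$.

If the formula is satisfiable, take $y=(z,0)$ with $z$ from Lemma 5. Guards have score at most $\delta-1$ and voters at least $-\delta$, so $T(y)=V$. Moreover, (5) is at least $\delta^3/2-\delta^4/12>\delta^3/5$. Thus $y$ is a counterexample in $U(X,x)\cap B_\ell(x)$. ∎

This completes the proof of Theorem 1.

## 6 Inverse-Distance Weights

The weights $d^{-\alpha}$ are log-convex and neither flat nor Gaussian. So item (3) of Theorem 1 applies to them for every odd $k\ge3$. For sufficient reasons we can say exactly which margins are hard.

**Theorem 2.** *Let $w(d)=d^{-\alpha}$ for a positive integer $\alpha$, and let $k\ge3$ be odd. The $\varepsilon$-margin version of $k$-Check Sufficient Reason$(w)$ is NP-hard for $0<\varepsilon<1-2/k$. It is solvable in polynomial time for $\varepsilon\ge1-2/k$, as is that of $k$-Counterfactual Explanation$(w)$.*

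*Proof.* For hardness, take the simple pattern with $k-1$ entries $(+1,1)$ and one entry $(-1,t)$, where $t^{-\alpha/2}>k-1$. Then $G(0)<0$, and $\Gamma(\tau)\to(k-2)/k$ as $\tau\to\infty$. Apply Proposition 2.

For the algorithm, put $J=\alpha k^2$. Enumerate a set $T$ of $k$ training points and a point $v\in T$ with $\sigma(v)\ne f(x)$. Let $O=\{u\in T:\sigma(u)=f(x)\}$. Enumerate numbers $c_u\in\{0,1/J,\dots,1\}$ for $u\in O$, requiring $\sum_{u\in O}c_u^\alpha<1$ when $|O|\ge2$. Look for a point $y$ in the search region with
$$T(y)=T\qquad\text{and}\qquad\|y-v\|^2\le c_u^2\|y-u\|^2\quad\text{for all }u\in O.\tag{6}$$
Each inequality is linear if $c_u=1$, and otherwise has the form $\|y\|^2\le A(y)$ with $A$ affine. So Lemma 4 applies, and the total time is polynomial.

Every solution of (6) is a counterexample. If $y\in S$, then $y\in T$ and (6) excludes $y\in O$. If $y\notin S$, the total weight of $O$ is at most $\sum_u c_u^\alpha$ times the weight of $v$. When $|O|\ge2$, the point $v$ alone outweighs $O$. When $|O|\le1$, it at least matches $O$, and $T$ contains another point with the label of $v$.

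Conversely, let $y$ be a counterexample of margin at least $1-2/k$ in the search region. Take $T=T(y)$, and let $v$ be a closest point of $T$ with label $f(y)$. If $y\in S$, then $y=v$ and we can take all $c_u=0$. Otherwise, the margin condition says that $T\setminus O$ has at least $k-1$ times the weight of $O$. Since $v$ is heaviest in $T\setminus O$,
$$\sum_{u\in O}\left(\frac{\|y-v\|}{\|y-u\|}\right)^{\alpha}\le\frac{k-|O|}{k-1}.$$
In particular, each ratio is at most $1$. Round it up to a multiple $c_u$ of $1/J$, which increases its $\alpha$-th power by at most $\alpha/J=1/k^2$. If $|O|\ge2$, then
$$\sum_{u\in O}c_u^\alpha\le\frac{k-2}{k-1}+\frac1k<1.$$
So $y$ satisfies one of the enumerated systems. ∎

## 7 Final Remarks

Euclidean $k$-NN is easy to explain for two separate reasons: bisectors are hyperplanes, and the vote ignores the distances. Our results show that the first is not enough without the second. Table 1 summarizes them.

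| Weight function | Exact problem | With margin $\varepsilon$ |
|---|---|---|
| $k$-flat, including uniform | P [4] | P [4] |
| Gaussian | hard (Prop. 5) | polynomial in the input and $1/\varepsilon$ (Prop. 4) |
| Any other | hard | hard for a constant $\varepsilon$ (Props. 2 and 3) |

*Table 1: Summary of results. They hold for counterfactual explanations with odd $k\ge5$, and for both problems with odd $k\ge3$ when $w$ is log-convex.*

Some questions remain open.

- For weights that are not log-convex, such as $e^{-d^4}$, we have not classified counterfactuals for $k=3$, or sufficient reasons for any $k\ge3$. Propositions 2 and 3 still apply whenever a suitable pattern flips.
- For inverse-distance weights, is $1-2/k$ also the threshold for counterfactual explanations? Theorem 2 gives only the algorithmic half.
- Our hardness results come without matching upper bounds. Is the exact counterfactual problem in NP for Gaussian or inverse-distance weights?
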